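# Sharp Isometry–Orthogonality Conditions for ℓ₁−ℓ₂- and ℓ₁-Minimization in a Range of Orders Above the Sparsity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A cumulative coherence condition of Shi and Wang for recovering $s$-sparse vectors by $\ell_1-\ell_2$-minimization rests on an inequality $\delta_a+c\,\theta_{a,b}<1$ for restricted isometry and orthogonality constants. We determine how far such inequalities can be relaxed for real matrices, without column normalization. For $s\ge2$, $a\ge s+4$ and $s\le b\le a$, the least valid coefficient is exactly $\sqrt{(s-1)/a}$ for $\ell_1-\ell_2$-minimization and exactly $\sqrt{s/a}$ for $\ell_1$-minimization. For $s\ge10$, $a\ge2s$ and $b\le s$, we also find all pairs of bounds on $(\delta_a,\theta_{a,b})$ that guarantee $\ell_1$ recovery. Their boundary follows a hyperbola until it reaches the Cai–Zhang isometry threshold. In the same range, the region for $\ell_1-\ell_2$-minimization is located to within one unit of sparsity.

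**INDEX TERMS** $\ell_1-\ell_2$-minimization, restricted isometry constant, restricted orthogonality constant, cumulative coherence.

## I. INTRODUCTION

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from data $y$ satisfying $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Minimizing the number of nonzero entries is NP-hard [2]. Two common substitutes are the $\ell_1$ model and the $\ell_1-\ell_2$ model [11]:

$$\min_z\ \|z\|_1\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon,\tag{1}$$

$$\min_z\ \|z\|_1-\|z\|_2\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon.\tag{2}$$

Many guarantees for $s$-sparse recovery combine a restricted isometry constant and a restricted orthogonality constant in the form

$$\delta_a+c\,\theta_{a,b}<1.\tag{3}$$

For (1), the condition $\delta_{2s}+\theta_{2s,s}<1$ of Candès and Tao [4] was refined in [5]–[7]. In particular, [6] gives $c=\sqrt{s/b}$ when $a-s<b\le4(a-s)$. Cai and Zhang [8] treated $a\le s$ and proved that $\delta_s+\theta_{s,s}<1$ is sharp. They also proved that $\delta_a<\sqrt{1-s/a}$ suffices for $a\ge4s/3$ and is sharp for large $s$ [9], extending examples of Davies and Gribonval [10].

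For (2), Wang and Wang [12] obtained (3) with $a=b=s$ and a coefficient greater than one. Isometry and coherence conditions appear in [13], [14], and a necessary and sufficient recovery condition appears in [16]. Tran and Webster [15] showed that the $\ell_1$ null space property also guarantees exact recovery by (2).

Shi and Wang [1] allowed $a>s$ for model (2). They proposed a condition $\mu_1(a-1)+c\,\mu_1(a+b-1)<1$, where $\mu_1$ is the cumulative coherence. Their argument uses the matrix only through the bounds [2], [18]

$$\delta_a\le\mu_1(a-1),\qquad\theta_{a,b}\le\mu_1(a+b-1),\tag{4}$$

so it is an argument about (3). With $(a,b)=(3s,s)$, they report a better guarantee than that of (1). Section IV shows that their statement is false for this choice when $s\ge13$. It nevertheless raises two questions. How small can $c$ be when $a>s$, and can it be smaller for (2) than for (1)?

We answer both questions in a range that contains $(3s,s)$ for every $s\ge2$. For that pair, the optimal coefficients are $\sqrt{(s-1)/(3s)}$ for (2) and $1/\sqrt3$ for (1). We then determine what nonlinear conditions can add, under the restrictions in Theorem 3. To our knowledge, these optimality questions were open.

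Section II collects the tools, and Section III states the results. Section IV compares them with earlier conditions, Section V gives an example, and Section VI concludes. The proofs are in the appendix.

*Notations:* We write $f(z)=\|z\|_1-\|z\|_2$. The vector $z_S$ is the restriction of $z$ to $S$. The vector $z_{\max(j)}$ keeps $j$ entries of largest modulus, and $z_{-\max(j)}=z-z_{\max(j)}$. All-ones vectors and matrices are denoted by $\mathbf 1$ and $J$. Throughout, $s,a,b$ are positive integers and $n\ge a$.

## II. PRELIMINARY

**Definition 1 ([3]):** The constant $\delta_a$ is the least $\delta\ge 0$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $a$-sparse $z$. The constant $\theta_{a,b}$ is the least $\theta\ge0$ such that $|\langle Au,Av\rangle|\le\theta\|u\|_2\|v\|_2$ for all $a$-sparse $u$ and $b$-sparse $v$ with disjoint supports.

We use the $j$-support norm [17],

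$$\|z\|_{[j]}=\inf\Big\{\sum_i\|z^i\|_2:\ z=\sum_iz^i,\ \text{each }z^i\text{ is }j\text{-sparse}\Big\}.$$

It is nonincreasing in $j$, equals $\|z\|_2$ for $j$-sparse $z$, and has dual norm $\|w_{\max(j)}\|_2$. The pieces $z^i$ can be restricted to the support of $z$. Thus any $u,v$ with disjoint supports satisfy

$$|\langle Au,Av\rangle|\le\theta_{a,b}\min\big\{\|u\|_{[b]}\|v\|_{[a]},\ \|u\|_{[a]}\|v\|_{[b]}\big\}.\tag{5}$$

We also use the square root lifting inequality [7, Lemma 2]:

$$\theta_{a,s}\le\sqrt{s/b}\;\theta_{a,b}\qquad(b\le s).\tag{6}$$

The first lemma controls the small entries of a vector.

**Lemma 1 ([9, Lemma 1.1]):** If $\|v\|_\infty\le\alpha$ and $\|v\|_1\le j\alpha$, then $v$ is a convex combination of $j$-sparse vectors with $\ell_1$ norm $\|v\|_1$ and $\ell_\infty$ norm at most $\alpha$. Consequently, every $v$ satisfies

$$\|v\|_{[j]}^2\le\|v\|_1\max\{\|v\|_1/j,\ \|v\|_\infty\}.$$

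The second lemma controls the large entries. It lets us assign the smaller order in (5) to them.

**Lemma 2:** If $z_1\ge z_2\ge\dots\ge0$ and $l\ge s$, then

$$\|z\|_{[s]}\le\Big(\sum_{i<s}z_i^2+(z_s+\dots+z_l)^2\Big)^{1/2}+\frac1{\sqrt s}\sum_{i>l}z_i.$$

The third lemma accounts for the advantage of (2). The cone inequality used in [1] is weaker than its $\ell_1$ counterpart, whereas the following one is stronger for sparse $x$.

**Lemma 3:** If $s\ge2$ and $f(x+h)\le f(x)$, then

$$\|h_{-\max(s+1)}\|_1\le\|h_{\max(s-1)}\|_1+4\|x_{-\max(s)}\|_1.$$

## III. MAIN RESULT

Call a model **$(k,\Delta)$-stable** if, whenever $\|y-Ax\|_2\le\epsilon$, every feasible $\bar x$ whose objective value is at most that of $x$ satisfies

$$\|\bar x-x\|_2\le\frac4\Delta\Big(\epsilon+\frac{4\|x_{-\max(s)}\|_1}{\sqrt k}\Big).\tag{7}$$

In that case, every $s$-sparse $x$ is the unique minimizer when $\epsilon=0$. Say that a model **fails** if some $s$-sparse $x$ is not the unique minimizer for $y=Ax$ and $\epsilon=0$. Put

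$$c_k=\frac{k}{\sqrt{\min\{k,b\}\max\{a,b\}}}.$$

In particular, $c_k=\sqrt{k/a}$ when $k\le b\le a$.

**Theorem 1:** Let $s\ge2$, $a\ge s+4$ and $s\le b\le\max\{a,4(a-s-1)\}$.

1. If $\Delta=1-\delta_a-c_{s-1}\theta_{a,b}>0$, then model (2) is $(s-1,\Delta)$-stable.
2. For every $c<c_{s-1}$, model (2) fails for some matrix satisfying (3).

The optimal coefficient for the convex model is strictly larger.

**Theorem 2:** Let $a>s\ge1$ and $1\le b\le\max\{a,4(a-s)\}$.

1. If $\Delta=1-\delta_a-c_s\theta_{a,b}>0$, then model (1) is $(s,\Delta)$-stable.
2. For every $c<c_s$, model (1) fails for some matrix satisfying (3).

For $a\le b\le4(a-s)$, the sufficiency of this coefficient is due to [6].

To describe nonlinear conditions, define

$$D_k(\beta)=\sqrt{1-2\beta+(a/k)\beta^2},\qquad\Phi_k(\theta)=D_k\big(\min\{c_k\theta,\ k/a\}\big).$$

**Theorem 3:** Suppose that $s\ge10$ and $a\ge2s$, or that $s\ge2$ and $a\ge2s+4$. Let $1\le b\le a$ and $\theta_0>0$.

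1. If $\Delta=\Phi_s(\theta_{a,b})-\delta_a>0$, then both models are $(s,\Delta)$-stable.
2. If $b\le s$ and $\delta_0\ge\Phi_s(\theta_0)$, then model (1) fails for some matrix with $\delta_a\le\delta_0$ and $\theta_{a,b}\le\theta_0$.
3. If $\delta_0\ge\Phi_{s-1}(\theta_0)$, then model (2) fails for some matrix with $\delta_a\le\delta_0$ and $\theta_{a,b}\le\theta_0$.

Combining Theorem 1 with (4) gives a valid replacement for the condition in [1].

**Corollary 1:** Let $s,a,b$ be as in Theorem 1, let $a+b\le n$, and let $A$ have unit-norm columns. If $\Delta=1-\mu_1(a-1)-c_{s-1}\mu_1(a+b-1)>0$, then model (2) is $(s-1,\Delta)$-stable.

Our extremal matrices have unequal column norms. They limit every argument that uses only $\delta_a$ and $\theta_{a,b}$. We do not claim that Corollary 1 is optimal among cumulative coherence conditions.

## IV. COMPARISON OF BOUNDARY

For $(a,b)=(3s,s)$, the coefficient in [1, (8)] has a positive denominator and numerator $s^{3/2}(51-6\sqrt{6s})$. It is therefore negative for $s\ge13$.

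Take the matrix with columns $e_1,e_1,e_2,\dots,e_{n-1}$, where the $e_i$ are standard basis vectors and $n\ge4s$. Its cumulative coherence equals one at every order, so it satisfies that condition. However, it does not distinguish all 1-sparse vectors. Hence Theorems 1 and 2 of [1] are false as stated.

The estimate [1, (20)] multiplies an upper bound by a factor that is negative when $b<8(a-s)$. The corresponding $\ell_1$ result [7, Theorem 1] excludes this case.

Table 1 compares earlier coefficients with the optimal ones. Orders are assumed to be integers, and the last column requires $s\ge2$ and $a\ge s+4$.

**TABLE 1.** Coefficients in (3).

| $(a,b)$ | Earlier, model (1) | Optimal, model (1) | Optimal, model (2) |
|---|---|---|---|
| $(8s/7,8s/7)$ | $1$ [7] | $\sqrt{7/8}$ | $\sqrt{7(s-1)/(8s)}$ |
| $(5s/4,s)$ | $1$ [6] | $\sqrt{4/5}$ | $\sqrt{4(s-1)/(5s)}$ |
| $(3s/2,s)$ | $1$ [5] | $\sqrt{2/3}$ | $\sqrt{2(s-1)/(3s)}$ |
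| $(2s,s)$ | $1$ [4] | $\sqrt{1/2}$ | $\sqrt{(s-1)/(2s)}$ |

For $s\ge10$, Theorem 3 gives the best possible condition on upper bounds for the Candès–Tao pair in model (1):

$$\delta_{2s}^2<\frac12+\max\Big\{\frac1{\sqrt2}-\theta_{2s,s},\ 0\Big\}^2.$$

Table 2 evaluates the boundaries for the pair $(3s,s)$ chosen in [1]. Its first row applies [8], by monotonicity of the constants, and [9].

**TABLE 2.** Bounds on $\delta_{3s}$ for model (1), with $s\ge4$.

| $\theta=\theta_{3s,s}$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $\max\{1-\theta,\sqrt{2/3}\}$ | 0.900 | 0.816 | 0.816 | 0.816 | 0.816 |
| Theorem 2 | 0.942 | 0.885 | 0.827 | 0.769 | 0.711 |
| Theorem 3 (exact) | 0.946 | 0.899 | 0.862 | 0.836 | 0.820 |

## V. NUMERICAL EXAMPLE

Let $(s,a,b)=(2,6,2)$, and choose $A\in\mathbb R^{73\times74}$ with

$$A^TA=\frac1{300}\begin{pmatrix}12I_2&-7J\\-7J^T&588I_{72}\end{pmatrix}.$$

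The right side is positive semidefinite, and its kernel is spanned by $(1,1,\frac1{42}\mathbf 1)$. The block calculation in Appendix E gives

$$\delta_6+\frac{\theta_{6,2}}{\sqrt6}=\frac{\sqrt{288^2+392}+7\sqrt2}{300}<\frac{299}{300}.$$

By Theorem 1, model (2) stably recovers every 2-sparse vector. Model (1) does not recover $(1,1,0)$, because $(0,0,-\frac1{42}\mathbf 1)$ has the same measurements and $\ell_1$ norm $12/7$. Thus Theorem 1 covers matrices that no sufficient condition for uniform $\ell_1$ recovery can cover.

## VI. CONCLUSION

In the range of Theorem 1, passing from $\ell_1$ to $\ell_1-\ell_2$ replaces $s$ by $s-1$ in the optimal coefficient of (3). In the range of Theorem 3 with $b\le s$, the whole recovery region is known for $\ell_1$, and $\ell_1-\ell_2$ gains at most one unit of sparsity. We have not determined the exact nonlinear boundary for (2), or the optimal coefficients outside the stated ranges.

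## APPENDIX

Write $\delta=\delta_a$, $\theta=\theta_{a,b}$ and $\sigma=\|x_{-\max(s)}\|_1$.

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* By duality, it suffices to bound $\langle w,z\rangle$ when $\|w_{\max(s)}\|_2\le1$. By rearrangement, we may assume $w_1\ge w_2\ge\dots\ge0$. Then

$$\langle w,z\rangle\le\sum_{i<s}w_iz_i+w_s(z_s+\dots+z_l)+w_s\sum_{i>l}z_i.$$

Apply Cauchy–Schwarz to the first two terms together, and use $w_s\le1/\sqrt s$ in the last. ∎

*Proof of Lemma 3:* The function $f$ is symmetric and depends only on the moduli of the entries. Increasing one modulus by $\tau$ increases $f$ by an amount in $[0,\tau]$. If $S$ indexes the $s$ largest entries of $x$ in modulus, it follows that $f(x_S+h)\le f(x_S)+2\sigma$.

Put $z=|x_S+h_S|$, taken entrywise, and

$$\tau=\|z\|_2,\qquad\xi=\min_{i\in S}|h_i|,\qquad\alpha=\|h_S\|_2,\qquad\beta=\|h_{S^c}\|_2.$$

Since $|x_S|\le z+|h_S|$ and $\langle z,|h_S|\rangle\ge\xi\tau$,

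$$2\sigma\ge\|h_{S^c}\|_1-\|h_S\|_1+\sqrt{\tau^2+2\xi\tau+\alpha^2}-\sqrt{\tau^2+\beta^2}.$$

The difference of square roots is at least $d=\min\{\xi,\alpha-\beta\}$. If $d<0$, drop the term $2\xi\tau$ and use the triangle inequality in the plane. If $d\ge0$, use

$$\big(\sqrt{\tau^2+\beta^2}+d\big)^2\le\tau^2+2d\tau+(\beta+d)^2\le\tau^2+2\xi\tau+\alpha^2.$$

Let $L=\|h_{\max(s-1)}\|_1$ and $R=\|h_{-\max(s+1)}\|_1$. If $d=\xi$, then

$$R\le\|h_{S^c}\|_1\le\|h_S\|_1-\xi+2\sigma\le L+2\sigma.$$

Otherwise $f(h_{S^c})\le f(h_S)+2\sigma$. By monotonicity and symmetry, $f(h_{-\max(s)})\le f(h_{\max(s)})+2\sigma$. Define

$$F(X,Y)=X+Y-\sqrt{Y(X+Y)}=\frac X2+\frac12\big(\sqrt{X+Y}-\sqrt Y\big)^2.$$

Let $h_i^*$ denote the $i$th largest modulus. Bounding the squared $\ell_2$ norms by means of the largest and smallest entries, respectively, gives

$$f(h_{-\max(s)})\ge F(R,h^*_{s+1}),\qquad f(h_{\max(s)})\le F(L,h_s^*).$$

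The square in $F$ is nondecreasing in $X$ and nonincreasing in $Y$. Hence $R\ge L$ implies $(R-L)/2\le2\sigma$. ∎

### B. A common reduction

By (6), the case $b<s$ of Theorems 2(1) and 3(1) follows from the case $b=s$. We therefore assume $b\ge s$ in Appendices B–D.

Take $(k,l)=(s-1,s+1)$ for Theorem 1, and $(k,l)=(s,s)$ for Theorems 2 and 3. The error $h=\bar x-x$ satisfies

$$\|Ah\|_2\le2\epsilon,\qquad\|h_{-\max(l)}\|_1\le\|h_{\max(k)}\|_1+4\sigma.$$

For (1), this is the usual cone inequality [2], which holds with $2\sigma$. For (2), it is Lemma 3; to obtain the case $k=l=s$, add $h_{s+1}^*\le h_s^*$.

It suffices to prove that

$$\Delta\|h\|_2\le2\|Ah\|_2\quad\text{whenever}\quad\|h_{-\max(l)}\|_1\le\|h_{\max(k)}\|_1.\tag{8}$$

Indeed, increasing each of the $k$ largest moduli of the error by $4\sigma/k$ puts it in this cone. The change is $k$-sparse and has norm $4\sigma/\sqrt k$. Since $\delta<1$, (8) gives

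$$\|\bar x-x\|_2\le\frac2\Delta\Big(2\epsilon+\frac{4\sqrt2\,\sigma}{\sqrt k}\Big)+\frac{4\sigma}{\sqrt k}.$$

This implies (7), because $\Delta\le1$ and $8\sqrt2+4<16$.

Fix a nonzero $h$ in the cone of (8). After permuting columns, changing their signs and scaling $h$, assume that

$$h_1\ge\dots\ge h_n\ge h_{n+1}:=0,\qquad h_1^2+\dots+h_k^2=k.$$

Then $h_k\le1$ and $\sum_{i>l}h_i\le k$. Set $N=\max\{a,b\}$ and $t=N/k$, so that $c_k=1/\sqrt t$. For $l\le j\le a$, define

$$u=h_{\max(j)},\qquad v=h-u,\qquad\eta=h_{j+1},\qquad U=\|u\|_2^2/k,$$

$$e=\frac1k\sum_{k<i\le l}h_i^2,\qquad\lambda=\frac1k\sum_{l<i\le j}h_i,\qquad r=1-\lambda.$$

We have $\lambda,\eta\in[0,1]$ and

$$\|v\|_1\le kr,\qquad(j-l)\eta\le k\lambda,\qquad U\ge1+e+\lambda\eta.\tag{9}$$

In particular, $\|v\|_2^2\le k\le\|u\|_2^2$. Since also $\|Au\|_2\le\sqrt2\|u\|_2$, inequality (8) follows once some $j$ satisfies

$$\Delta\|u\|_2^2\le|\langle Au,Ah\rangle|.\tag{10}$$

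Lemma 2 gives $\|u\|_{[b]}\le\|u\|_{[s]}\le\sqrt k\,(1+e+\lambda)$. When $l=s+1$, this uses $(h_s+h_{s+1})^2\le2ke$ and $\sqrt{1+2e}\le1+e$. By (5) and Lemma 1, the estimate

$$|\langle Au,Av\rangle|\le c_k\theta\|u\|_2^2\tag{11}$$

therefore holds under either of the following conditions:

$$(1+e+\lambda)^2\,r\max\{r,t\eta\}\le U^2,\tag{12}$$

$$\max\{Nr^2/b,\ tr\eta\}\le U.\tag{13}$$

Finally, $(1+\lambda)r\le1$, and

$$g:=\frac{(1+\lambda)^2r}{1+r}\le\frac34,\tag{14}$$

because $3(1+r)-4r(2-r)^2=(1-2r)^2(3-r)$.

### C. Sufficiency in Theorems 1 and 2

Take $j=a$ and $q=a-l\ge1$. In both theorems, $b\le\max\{a,4q\}$ and $a-s\le4q/3$.

We first show that $tr\eta\le U$. If $N\le4q$, then (9) gives $tr\eta\le4r\lambda\le1$. Otherwise $N=a=q+l$. With $z=l\eta/k$, we then have

$$tr\eta\le(1-\lambda)(\lambda+z)\le\lambda+(1-\lambda)z\le\max\{1,z\}.$$

If $k=l$, then $z\le1$. If $l=k+2$, then $k\ge2$, since $k=1$ would give $a=q+3\le4q$. As $e\ge2\eta^2/k$,

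$$1+e-z\ge(1-\eta)(1-2\eta/k)\ge0.$$

So $tr\eta\le U$ in every case.

If $Nr^2\le b$, condition (13) now holds. Otherwise $N=a$ and $r^2>s/a$, so $\lambda(1+r)=1-r^2<(a-s)/a$. By (9),

$$t\eta\le\frac{a\lambda}{q}\le\frac{a-s}{q(1+r)}\le\frac4{3(1+r)}.$$

Thus $(1+\lambda)^2rt\eta\le1$ by (14). Since $1+e+\lambda\le(1+e)(1+\lambda)$, condition (12) holds.

In either case we obtain (11). Hence $\langle Au,Ah\rangle\ge(1-\delta-c_k\theta)\|u\|_2^2$, which proves (10). ∎

### D. Sufficiency in Theorem 3

Here $k=l=s$, $e=0$ and $t=a/s$. Put $P=t-1$. Either hypothesis gives $a\ge2s$ and $5a(s-1)\ge9s^2$. Equivalently,

$$P\ge1,\qquad P-t/s\ge4/5.$$

**Step 1: choice of $j$.** Write $\rho=(j-s)/s$. Choose the largest $j\in\{s,\dots,a\}$ for which

$$Pr^2\le U(P-\rho).\tag{15}$$

Such an index exists, since $j=s$ gives equality. If $v=0$, then (10) follows from $\Delta\le1-\delta$. Assume $v\ne0$. Then $\eta>0$ and $r>0$, so (15) forces $j<a$.

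Let $\lambda',r',\rho',U'$ be the values at $j+1$, while $\eta$ still denotes $h_{j+1}$. Then $\lambda'=\lambda+\eta/s$, $\rho'\le\lambda'/\eta$ and $U'\ge1+\lambda'\eta$. Since (15) fails at $j+1$,

$$\frac{\lambda'}\eta\ge\rho'>P\Big(1-\frac{r'^2}{U'}\Big)\ge\frac{P\lambda'(1+r'+\eta)}{1+\lambda'\eta}.$$

Rearranging and using $P-t/s\ge4/5$ yields

$$P\eta(1+r)+\tfrac45\eta^2<W,\qquad\text{where }W:=1+\lambda\eta\le U.\tag{16}$$

Lemma 1, (15) and (16) now give

$$\|v\|_{[a-j]}^2\le sr\max\Big\{\frac r{P-\rho},\ \eta\Big\}\le\frac{\|u\|_2^2}{P}.\tag{17}$$

**Step 2: the same index satisfies (11).** Adding $(1+r)\eta$ to (16) gives

$$0<(1+r)t\eta\le Q:=1+2\eta-\tfrac45\eta^2.$$

To verify (12), it therefore suffices to show $gQ\le W^2$.

Suppose that $r\le4/5$. The polynomial $9-27r+31r^2-14r^3$ is decreasing and equals $9/125$ at $r=4/5$. Its nonnegativity is equivalent to $g\le1-\frac59r^2$. The claim follows from the identity

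$$W^2-\big(1-\tfrac59r^2\big)Q=\tfrac59\big(r(1+\eta)-\tfrac95\eta\big)^2.$$

Suppose instead that $r>4/5$, so $\lambda<1/5$. Since $P\ge1$, (16) gives $2r\eta+\frac45\eta^2<1$, and hence $\eta<1/2$. Also $g\le\frac12+\frac34\lambda$, because

$$(2-\lambda)\big(\tfrac12+\tfrac34\lambda\big)-(1+\lambda)^2(1-\lambda)=\tfrac14\lambda^2+\lambda^3.$$

As $W^2\ge1+2\lambda\eta$, it remains to check $(\frac12+\frac34\lambda)Q\le1+2\lambda\eta$. Both sides are affine in $\lambda$. At $\lambda=0$, the inequality is $Q\le2$. At $\lambda=1/5$, it is $90\eta-52\eta^2\le35$. Both hold for $0\le\eta\le1/2$.

**Step 3: conclusion.** Rescale $h$ so that $\|u\|_2=1$, and put $\beta_0=-\langle Au,Av\rangle$. By (11), $\beta_0\le c_s\theta$.

Let $z$ be an $(a-j)$-sparse unit vector whose support is disjoint from that of $u$. On the union of their supports, the principal submatrix of $A^TA-I$ has norm at most $\delta$. Bessel's inequality gives

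$$(1-\|Au\|_2^2)^2+\langle Au,Az\rangle^2\le\delta^2.$$

Decomposing $v$ into $(a-j)$-sparse pieces and applying (17), we obtain

$$(1-\|Au\|_2^2)^2+P\beta_0^2\le\delta^2.$$

Since $\|Au\|_2^2=\beta_0+\langle Au,Ah\rangle$, the triangle inequality in the plane yields

$$D_s(\beta_0)=\sqrt{(1-\beta_0)^2+P\beta_0^2}\le\delta+|\langle Au,Ah\rangle|.$$

The minimum of $D_s$ over $(-\infty,c_s\theta]$ is $\Phi_s(\theta)$. This proves (10). ∎

### E. Extremal matrices for Theorems 1(2), 2(2) and 3(3)

Let $1\le k<a$ and $0<\beta\le k/a$. Put $\omega=\beta/k$ and $M_*=(2-\beta)/\omega>1$. Choose $w\in[0,1]^{\lceil M_*\rceil}$ with $\|w\|_2^2=M_*$ and with all entries except possibly the last equal to one. Define

$$G=\begin{pmatrix}\beta I_k&-\omega\mathbf 1w^T\\-\omega w\mathbf 1^T&(2-\beta)I\end{pmatrix}.$$

Since $\beta(2-\beta)=\omega^2k\|w\|_2^2$, the matrix $G$ is positive semidefinite. Its kernel is spanned by $h=(\mathbf 1,kw/M_*)$. Write $G=A^TA$, where $A$ has one row fewer than columns.

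Consider a submatrix of $G$ on disjoint row and column sets of sizes at most $a$ and $b$. Only its two off-diagonal blocks can be nonzero, and its norm is the larger of their norms. Therefore

$$\theta_{a,b}\le\omega\max\big\{\sqrt{kb},\ \sqrt{a\min\{k,b\}}\big\}=\beta/c_k.\tag{18}$$

A principal submatrix of $G-I$ has diagonal blocks $-(1-\beta)I$ and $(1-\beta)I$, and an off-diagonal block $B$. Squaring it shows that its norm is $\sqrt{(1-\beta)^2+\|B\|^2}$. Hence

$$\delta_a^2\le(1-\beta)^2+\omega^2\max_{0\le i\le k}i(a-i).\tag{19}$$

For $a\ge2k$, the right side equals $D_k(\beta)^2$.

If $k=s-1$, model (2) fails. To see this, take the $s$-sparse vector $x=(\mathbf 1,-\tau e_1)$. As $\tau\to\infty$,

$$f(x)\to k,\qquad f(x-h)\to\frac{k(\|w\|_1-1)}{M_*}<k.$$

If $k=s$ and $M_*$ is an integer, model (1) fails, because $x=(\mathbf 1,0)$ and $x-h$ have the same $\ell_1$ norm.

Now take $\beta=2k/n$ with $n$ large, so that $M_*=n-k$. For $0\le c<c_k$, (18) and (19) give

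$$\delta_a+c\,\theta_{a,b}\le1-(1-c/c_k)\beta+O(\beta^2)<1.$$

Negative $c$ is covered by the case $c=0$. This proves Theorems 1(2) and 2(2).

Taking $k=s-1$ and $\beta=\min\{c_k\theta_0,k/a\}$ in (18) and (19) proves Theorem 3(3). ∎

### F. Proof of Theorem 3(2)

We modify the construction so that $M_*$ need not be an integer. Set

$$\beta=\min\{c_s\theta_0,s/a\},\qquad\omega=\beta/s,\qquad p=a-s,$$

$$M=\Big\lfloor\frac{2-\beta}\omega\Big\rfloor,\qquad\gamma=\frac{2-\beta-\omega M}{M-p}.$$

Since $1/\omega\ge a$, we have $M-p=\lfloor2/\omega\rfloor-a\ge\lfloor1/\omega\rfloor\ge a$. Thus

$$0\le\gamma\le\frac{\omega^2}{1-\omega},\qquad p\gamma\le\omega.\tag{20}$$

Define

$$G=\begin{pmatrix}\beta I_s&-\omega J\\-\omega J^T&(2-\beta+p\gamma)I_M-\gamma J\end{pmatrix}.$$

On vectors that are constant on each block, $G$ acts in an orthonormal basis as

$$\omega\begin{pmatrix}s&-\sqrt{sM}\\-\sqrt{sM}&M\end{pmatrix}.$$

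On the orthogonal complement it is positive definite. So $G=A^TA$ for a matrix $A$ whose kernel is spanned by $(\mathbf 1,\frac sM\mathbf 1)$, and model (1) fails at $(\mathbf 1,0)$.

Every off-diagonal entry of $G$ has modulus at most $\omega$. Since $b\le s$,

$$\theta_{a,b}\le\omega\sqrt{ab}=\beta/c_s\le\theta_0.$$

It remains to show that $\delta_a\le D$, where

$$D=\Phi_s(\theta_0)=\sqrt{(1-\beta)^2+\omega^2sp}\le1.$$

Consider a principal submatrix of $G-I$ with $s-i$ indices in the first block and $p+i$ in the second, where $0\le i\le s$. Its eigenvalues are among $\beta-1$, $1-\beta+p\gamma$, and the eigenvalues of

$$B_i=\begin{pmatrix}\beta-1&-\omega\sqrt{(s-i)(p+i)}\\-\omega\sqrt{(s-i)(p+i)}&1-\beta-i\gamma\end{pmatrix}.$$

Clearly $|\beta-1|\le D$. By (20) and $\beta=s\omega\ge2\omega$,

$$\gamma\big(2(1-\beta)+p\gamma\big)\le2\gamma(1-\omega)\le s\omega^2,$$

so $0\le1-\beta+p\gamma\le D$.

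Since $p\ge s$, we have $(s-i)(p+i)\le sp-i$. Also, $\beta+\omega\le1$ and (20) give $\gamma(D-1+\beta)\le\gamma\beta\le\omega^2$. Consequently,

$$\det(DI+B_i)\ge i\big(\omega^2-\gamma(D-1+\beta)\big)\ge0,$$

$$\det(DI-B_i)\ge i\big(\omega^2+\gamma(D+1-\beta)\big)\ge0.$$

Both matrices have a positive upper-left entry, so both are positive semidefinite. Hence $\|B_i\|\le D$, and $\delta_a\le D\le\delta_0$. ∎
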